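# Deep Bayesian Neural Networks Attain Minimax Rates in Polynomial Time on Compositional and Besov Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction theorems for deep Bayesian neural networks describe an exact posterior that is not known to be computable. We prove guarantees for the network that a sampler actually returns. The model is a deep residual ReLU network with a fixed architecture and an i.i.d. continuous shrinkage prior. Annealed Gibbs, Metropolis-adjusted Langevin or stochastic gradient Langevin dynamics is run on all weights, starting from the prior. We show that after polynomially many steps no further residual block can appreciably improve the fit, whether or not the chain has mixed.

It follows that the sampler learns compositions. For additive models with an unknown increasing bi-Lipschitz link, in dimension polynomial in $n$, it attains the exact minimax rate $\sqrt{\log n/n}$. No sum of small subnetworks can approximate this class to that accuracy. With the same prior, the sampler attains the same bound for a class of infinitely deep networks, and the nearly minimax rate on Besov spaces of unknown smoothness. We also show that the Metropolis-adjusted Langevin algorithm fails if the spike of the prior is superpolynomially narrow.

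## 1 Introduction

A Bayesian neural network (BNN) consists of an architecture, a prior on its weights, and an algorithm for exploring the posterior. Asymptotic theory has concentrated on the first two. For many priors, the posterior is known to contract at nearly the minimax rate.

In practice one sees only the output of a Markov chain, and the posterior is far from log-concave. Lee and Lee (2022) proposed continuous shrinkage priors for Besov regression in order to make computation feasible. Their theorem concerns the exact posterior, needs the smoothness to be known, and leads in their examples to spike standard deviations below $10^{-170}$. The question behind their proposal is whether a shrinkage BNN, fitted by an ordinary sampler in polynomial time, has the statistical advantages attributed to deep networks. There are two such advantages: adaptation to spatially varying smoothness, and the use of compositional structure.

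### 1.1 Related works

Schmidt-Hieber (2020) and Suzuki (2019) obtained nearly minimax rates for least squares ReLU networks on compositional and Besov classes. Bayesian counterparts are due to Polson and Ročková (2018) and Lee and Lee (2022). Lee et al. (2025) treated composite Besov spaces and adaptive shrinkage priors. Kong and Kim (2025) allowed Gaussian weights. Castillo and Egels (2025) obtained adaptation with a fixed architecture, mainly for fractional posteriors. None of these results bounds the running time.

McDonald and Barron (2024) sample certain very wide shallow networks in polynomial time, but do not obtain a risk bound for the same prior. Tiwary et al. (2026) prove functional inequalities for very wide networks with smooth activations. Allen-Zhu and Li (2019) show that a three-layer ResNet learns targets whose compositional part is a small perturbation. Suzuki and Akiyama (2021) show that noisy gradient descent outperforms linear estimators in a teacher–student model, with a convergence bound that depends on a spectral gap.

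We use several known ideas.

- Slowly mixing chains quickly become *locally stationary* (Balasubramanian et al., 2022; Liu et al., 2024).
- Path arguments for Markov chains go back to Holley and Stroock (1988) and Jerrum and Sinclair (1989), and the overlap condition (C3) below to Lovász (1999).
- Overwriting a predictor on a region is the update of Tosh and Hsu (2022).
- Testing residuals against an inverse link is used by Kakade et al. (2011) and Gollakota et al. (2023). Hu et al. (2024) give a special-purpose algorithm with rate of order $n^{-1/2}$ for linear indices and bi-Lipschitz links.
- Risk bounds through the free energy follow Zhang (2006).

### 1.2 Main contribution

Our basic result concerns the posterior landscape. In the residual network below, an unused block can be moved continuously through all later blocks without changing the function. Once on top, it can act on the output of the whole network. The energy barrier of this motion is $O(\log n)$, whatever the depth. Hence every local sampler reaches, in polynomial time, a network that no additional block can improve by much (Theorem 1).

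The additional block sees the current prediction as well as the input, so this property is stronger than optimality against adding a small subnetwork. It yields the exact minimax rate on a high-dimensional compositional class (Theorem 2). It also yields an oracle inequality over all polytopal partitions, and thereby adaptation on Besov spaces (Theorem 3). Theorem 4 verifies the assumptions for standard algorithms, and Theorem 5 shows that the spike cannot be too narrow. To our knowledge, Theorem 2 is the first minimax guarantee on such a class for a general-purpose sampler of a deep network.

Section 2 gives the setting, Section 3 the results and Section 4 two examples. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $t_+=\max(t,0)$ and $t_-=(-t)_+$, and $\operatorname{clip}$ for the projection onto $[-F,F]$. The norm of $L^2(P_X)$ is $\|\cdot\|$. Total variation distance takes values in $[0,1]$, and $\mu(\psi)=\int\psi\,d\mu$.

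### 2.2 Model

We observe i.i.d. pairs
$$y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X\ \text{on }[0,1]^D,\qquad i=1,\dots,n. \tag{1}$$
The errors $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of the design, $\sigma$ is known, and $|f_0|\le F$. The negative log-likelihood ratio is
$$\ell(f)=\frac1{2\sigma^2}\sum_{i=1}^n\big[(y_i-f(X_i))^2-\xi_i^2\big].$$
Its second term is an additive constant that no algorithm needs. By Chebyshev's inequality, the event $\Omega_n=\{\sum_i\xi_i^2\le2\sigma^2n\}$ has probability at least $1-2/n$.

### 2.3 Function spaces

Fix integers $d\le D$, $r\ge2$ and $m\ge2d+2$.

**Compositions.** For $\kappa\ge1$, the class $\mathcal C(\kappa)$ consists of the functions
$$f(x)=G\Big(h_0+\sum_{i=1}^Dh_i(x_i)\Big),\qquad h_i(0)=0,\qquad |h_0|+\sum_{i=1}^D\operatorname{Lip}(h_i)\le F,$$
where $h_0\in\mathbb R$, and $G$ is Lipschitz with $G(0)=0$ and $1/\kappa\le G'\le1$ almost everywhere. Both the link and the components are unknown.

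**Besov spaces.** We define $B^s_{p,q}([0,1]^d)$, $0<p,q\le\infty$, by the $L^p$ modulus of smoothness of order $\lfloor s\rfloor+1$, as in Lee and Lee (2022).

**Piecewise polynomials.** Let $I$ be a set of $d$ coordinates. A function of $x_I$ belongs to $\mathcal P_N(I)$ if the following holds. The cube $[0,1]^d$ is covered by at most $N$ polytopes $Q$ with disjoint interiors, each cut out of the cube by at most $m-2$ half-spaces. On the interior of each $Q$, the function is a polynomial $P_Q$ of degree less than $r$, with coefficients bounded by $n^r$ and $|P_Q|\le F$ on $Q$.

### 2.4 Residual neural network

For $v\in[-1,1]$, let $x[v]$ be the linear interpolation of $x_1,\dots,x_D$ placed at equally spaced nodes. Thus a single weight selects an input coordinate. When $D=d$, this selection can be omitted. Let $z$ map $[0,1]^d$ to the vector of all monomials of degree less than $r$. For $r=2$ these are just $1$ and the inputs.

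A *branch* is a small ReLU network
$$\varphi(x)=\operatorname{clip}\Big(B\sum_{l=1}^mc_l\big(w_l^\top z(x[v_1],\dots,x[v_d])\big)_+\Big),$$
where $B$ is a fixed scale and all entries of $c,w,v$ lie in $[-1,1]$. A *block* with parameter $\vartheta=(a,b,c,w,v)\in[-1,1]^k$ moves a scalar $u$ towards $\varphi(x)$ from one side:
$$H_\vartheta(u,x)=u+a_+\min\{(\varphi(x)-u)_+,2F|b|\}-a_-\min\{(u-\varphi(x))_+,2F|b|\}.$$
The number $k$ depends only on $d,r,m$. We write $H_\vartheta f$ for $x\mapsto H_\vartheta(f(x),x)$. The network is
$$f_\theta=H_{\vartheta_L}\cdots H_{\vartheta_1}0,\qquad \theta=(\vartheta_1,\dots,\vartheta_L)\in\Theta=[-1,1]^T,\quad T=kL.$$

We compare it with infinitely deep networks. A *unit* of scale $\delta\in(0,2F]$ is one of the functions
$$\chi^+(t,x)=\min\{(\varphi(x)-t)_+/\delta,\,1\},\qquad \chi^-(t,x)=-\min\{(t-\varphi(x))_+/\delta,\,1\},$$
where $\varphi$ is a branch. A function $f^*$ with $|f^*|\le F$ belongs to the *equilibrium class* $\mathcal E(V,\kappa)$ if some finite sum of units $\Psi=\sum_i\gamma_i\chi_i$, with $\gamma_i\ge0$ and $\sum_i\gamma_i\le V$, satisfies
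$$\Psi(f^*(x),x)=0,\qquad 1\le\frac{\Psi(t,x)-\Psi(t',x)}{t'-t}\le\kappa\quad(-F\le t<t'\le F). \tag{2}$$
Then $f^*(x)$ is the limit of the iteration $t\leftarrow t+\Psi(t,x)/\kappa$. It is therefore a weight-tied network of infinite depth and unrestricted width, a scalar version of the models of Bai et al. (2019).

### 2.5 Prior and sampler

The prior $\Pi$ makes all $T$ weights independent with density $g$ on $[-1,1]$. Let $A$ and $A'$ be constants and put $\alpha=1/(n^2L)$.

**(C1)** $n\le L\le n^A$, $D\le n^A$ and $n^{r+5}\le B\le n^A$.

**(C2)** $n^{-A}\le g\le n^A$, $\log g$ is $n^A$-Lipschitz, and $\int_{|t|>\alpha}g(t)\,dt\le1/(nL)$.

**Example 1 (Gaussian mixture prior).** Let $g$ be the restriction to $[-1,1]$, renormalized, of
$$(1-\pi_2)\,\mathcal N(0,\sigma_1^2)+\pi_2\,\mathcal N(0,1),\qquad \pi_2=1/(4nL).$$
If $\sigma_1\le\alpha/\log n$ and $1/\sigma_1$ is polynomially bounded, then (C2) holds for a suitable $A$. For $L=n$ one can take $\sigma_1=n^{-4}$.

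For $0<\beta\le1$, let $\Pi_\beta$ have density proportional to $e^{-U_\beta}$, where $U_\beta(\theta)=\beta\ell(f_\theta)-\sum_i\log g(\theta_i)$. Thus $\Pi_1$ is the posterior. We use Markov kernels $K_\beta$ with the following property.

**(C3)** On $\Omega_n$, $K_\beta$ is reversible for $\Pi_\beta$, and $\|K_\beta(\theta,\cdot)-K_\beta(\theta',\cdot)\|_{TV}\le1-n^{-A'}$ whenever $\theta$ and $\theta'$ differ in a single coordinate by at most $n^{-A'}$.

Let $\beta_j=2^{j-J}$, where $J$ is the largest integer for which $\beta_0\ge\log n/(F^2n)$. The *annealed sampler* proceeds as follows.

1. Draw $\theta\sim\Pi$.
2. For $j=0,\dots,J-1$, apply $K_{\beta_j}$ a number of times drawn independently and uniformly from $\{1,\dots,t_n\}$.
3. Apply any fixed number, possibly zero, of kernels that preserve $\Pi_1$.

Given the data, let $\mu_j$ be the law after stage $j$, and let $\hat\mu$ be the law of the output.

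## 3 Main results

Unless stated otherwise, we assume (1) and (C1)–(C3), and $n$ is sufficiently large. Constants $c,C$ depend on $F,\sigma,d,r,m,A,A'$ and on the constants defining the function class. They do not depend on $D$. The risk of a data-dependent law $\mu$ is
$$\mathcal R(\mu)=\mathbb E\int\|f_\theta-f_0\|^2\,d\mu(\theta).$$

### Stability without mixing

Call $\theta$ *$\varepsilon$-stable* if $\ell(H_\vartheta f_\theta)\ge\ell(f_\theta)-\varepsilon$ for every $\vartheta\in[-1,1]^k$. This compares $f_\theta$ with all networks having one more block, not only with nearby ones.

**Theorem 1.** *There is a constant $A_0$, depending only on $k,A,A'$, with the following property. Put $\Delta=A_0\log n$. If $t_n\ge n^{A_0}$, then on $\Omega_n$, for every $j<J$,*
$$\mu_j\big(\theta\text{ is not }(\Delta/\beta_j)\text{-stable}\big)\le n^{-2}.$$

*Proof.* See Appendix C.1.

We assume $t_n\ge n^{A_0}$ in Theorems 2 and 3. Annealing takes at most $Jt_n$ steps, with $J=O(\log n)$.

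### Compositional functions

**Theorem 2.** *Let $\mu$ be the law $\hat\mu$ of the output or the posterior $\Pi_1$.*

*(a) For every $P_X$ and $f_0$,*
$$\mathcal R(\mu)\le C\Big(\inf_{f^*\in\mathcal E(V,\kappa)}\|f^*-f_0\|^2+\sqrt{\frac{\log n}{n}}\Big).$$

*(b) For every $P_X$ and every $f_0\in\mathcal C(\kappa)$, $\mathcal R(\mu)\le C\sqrt{\log n/n}$.*

*(c) Let $D\ge n$, $\kappa\ge2$, and let $P_X$ be uniform on $\{0,1\}^D$. Every estimator has worst-case risk at least $c\sqrt{\log n/n}$ on $\mathcal C(\kappa)$. Moreover, for each $2\le\nu\le D$, some $f_0\in\mathcal C(\kappa)$ has distance at least $F/(4\pi\nu)$ from every sum of functions that each depend on fewer than $\nu$ coordinates.*

*Proof.* See Appendix C.2.

Part (c) shows that the sampler makes real use of depth. Each branch depends on at most $2d$ coordinates, and any sum of branches has a worst-case error bounded away from zero. To match (b), a sum of subnetworks would need terms with at least of order $(n/\log n)^{1/4}$ inputs.

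Some restriction such as monotonicity appears necessary. The proof shows that the difference of two members of $\mathcal C(2)$ can be, up to a constant, a multiple of a parity of $\nu$ bits. No polynomial-time method is known for learning noisy parities of unbounded order.

### Adaptive estimation in Besov spaces

**Theorem 3.** *Let $\mu$ be $\hat\mu$ or $\Pi_1$. Suppose that $X_I$ has a bounded density for some unknown set $I$ of $d$ coordinates.*

*(a) For every $f_0$,*
$$\mathcal R(\mu)\le C\inf_{N\le n}\ \inf_{f^*\in\mathcal P_N(I)}\Big(\|f^*-f_0\|^2+\frac{N(\log n)^2}{n}\Big).$$

*(b) Let $f_0(x)=f(x_I)$, where $|f|\le Fr^{-d}$ and $f$ lies in a ball of $B^s_{p,q}([0,1]^d)$ with $d(1/p-1/2)_+<s<r$. Then*
$$\mathcal R(\mu)\le C\Big(\frac{\log n}{n}\Big)^{2s/(2s+d)}.$$

*Proof.* See Appendix C.3.

The minimax rate in (b) is $n^{-2s/(2s+d)}$, which linear estimators miss when $p<2$ (Donoho and Johnstone, 1998). Neither the prior nor the sampler depends on $s,p,q$ or $I$. Taking $\mu=\Pi_1$ and applying Markov's inequality gives, for the present architecture, the adaptive shrinkage theorem asked for by Lee and Lee (2022). No prior on the architecture is needed.

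### Algorithms

To handle the boundary, we extend $U_\beta$ to $\mathbb R^T$ by repeated reflection in the faces of $\Theta$, run the algorithm on $\mathbb R^T$, and fold the state back into $\Theta$. Put $\Lambda=n^{3A+2}$.

The Metropolis-adjusted Langevin algorithm (MALA) proposes $\theta-h\nabla U_\beta(\theta)+\sqrt{2h}\,\zeta$, where $\zeta$ is standard normal and the gradient is set to zero where it does not exist. Stochastic gradient Langevin dynamics (SGLD) makes the update
$$\theta\leftarrow\theta-h\nabla U_{\beta,i}(\theta+\varsigma\zeta')+\sqrt{2h}\,\zeta,\qquad U_{\beta,i}(\theta)=\frac{\beta n}{2\sigma^2}(y_i-f_\theta(X_i))^2-\sum_l\log g(\theta_l).$$
Here $i$ is uniform on $\{1,\dots,n\}$ and $\zeta'$ is another standard normal vector. The perturbation $\varsigma\zeta'$ follows Chatterji et al. (2020).

**Theorem 4.** *Assume (C1) and (C2).*

*(a) The random-scan Gibbs sampler satisfies (C3) for some $A'$. So does MALA when $h\le10^{-3}/(\Lambda^2T)$ and $1/h$ is polynomially bounded.*

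*(b) Replace each application of $K_\beta$ by a polynomial number of SGLD updates, and stop after step 2. For suitable polynomials $t_n$, $1/h$ and $1/\varsigma$, the output satisfies the risk bounds of Theorems 2 and 3.*

*Proof.* See Appendix C.4.

Condition (C3) is preserved, with a larger $A'$, under mixing with any other reversible kernel in fixed proportions. Hamiltonian Monte Carlo moves may therefore be added.

### Width of the spike

The spike of Lee and Lee (2022) has width at most $\exp(-c\log^2n)$. In our model, a spike of that size defeats MALA however it is tuned.

**Theorem 5.** *Assume (C1), and take the prior of Example 1 with $\log(1/\sigma_1)/\log n\to\infty$. Run the annealed sampler with MALA kernels, arbitrary deterministic step sizes, and polynomially many steps in total. Then the output satisfies $\|f_\theta\|_\infty\to0$ in probability, whatever $f_0$ is.*

*Proof.* See Appendix C.5.

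Thus, for the Gaussian mixture with $\sigma_1\le\alpha/\log n$, annealed MALA is nearly optimal in polynomial time when the spike has polynomial width, and inconsistent when it is superpolynomially narrow.

## 4 Examples

We apply Theorem 3(a) to two test functions of Lee and Lee (2022), with $D=d=1$, a bounded design density and $F\ge\|f_0\|_\infty$.

The Blocks function has twelve constant pieces. The sampler estimates it with risk $O(\log^2n/n)$.

The Cantor function is constant on the intervals removed in the first $j$ steps of its construction. On each of the remaining $2^j$ intervals, of length $3^{-j}$, it varies by $2^{-j}$. So fewer than $2^{j+1}$ pieces give squared error $O(6^{-j})$. Choosing $12^j\asymp n/\log^2n$ gives risk $O\big((\log^2n/n)^{\log6/\log12}\big)$. The exponent is about $0.72$, whereas Hölder smoothness alone gives about $0.56$.

## 5 Conclusions

One shrinkage prior and one general-purpose sampler give, in polynomial time, the minimax rate on a high-dimensional compositional class and nearly minimax rates on Besov spaces. The proof replaces mixing by stability under the addition of a block.

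The results have three limitations. First, they use the particular residual blocks of Section 2.4, and we do not prove them for plain fully connected networks. Second, the exponent of the running time is large and grows with $k$, so the theorems are not tuning advice. Third, we do not show that the output law is close to the posterior, and we make no claim about credible sets. Whether annealing can be dropped is also open.

## Appendix A. Properties of the neural network

The value $H_\vartheta(u,x)$ lies between $u$ and $\varphi(x)$. It is 1-Lipschitz in $u$, differs from $u$ by at most $2F|a|$, and is $CBD$-Lipschitz in $\vartheta$. Hence
$$|f_\theta|\le F,\qquad\|f_\theta-f_{\theta'}\|_\infty\le CLBD\,\|\theta-\theta'\|_\infty. \tag{3}$$
On $\Omega_n$ there is a constant $C_0$ such that, for $f,f'$ bounded by $F$,
$$|\ell(f)|\le C_0n,\qquad|\ell(f)-\ell(f')|\le C_0n\|f-f'\|_\infty. \tag{4}$$
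Consequently $\ell(f_\theta)$, $\ell(H_\vartheta f_\theta)$, $U_\beta$ and $U_{\beta,i}$ are $\Lambda$-Lipschitz in $\theta$ on $\Omega_n$. This holds for the maximum norm, and so for the Euclidean norm.

Put $M=\lceil2n^{A'}\Lambda\rceil$, and divide $\Theta$ into closed cubes of side $2/M$, called *cells*. A block is *idle* if $|a|\le\alpha$. Let $S(\theta)$ be the number of blocks that are not idle.

**Lemma 1 (splitting a block).** *Let $\vartheta=(a,b,c,w,v)$ with $|a|<1$. For $t\in[0,1]$ put*
$$\vartheta_t'=(ta,\,b,\,c,w,v),\qquad\vartheta_t''=\Big(\frac{(1-t)a}{1-t|a|},\,(1-t|a|)b,\,c,w,v\Big).$$
*Then $H_{\vartheta_t''}H_{\vartheta_t'}=H_\vartheta$.*

*Proof.* By symmetry take $a\ge0$. Put $y=\varphi(x)-u$ and $\delta=2F|b|$. If $y\le0$, none of the blocks moves $u$. Otherwise the first block adds $ta\min(y,\delta)$, leaving the gap $y'=y-ta\min(y,\delta)\ge0$. Checking the cases $y\le\delta$ and $y>\delta$ gives
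$$\min(y',(1-ta)\delta)=(1-ta)\min(y,\delta).$$
So the second block adds $(1-t)a\min(y,\delta)$, and the total is $a\min(y,\delta)$. ∎

**Lemma 2 (uniform deviations).** *Let $Y(f)$ be random variables indexed by the functions bounded by $F$. Suppose that $\mathbb Ee^{Y(f)}\le1$, and that on $\Omega_n$ the map $Y$ is $Cn$-Lipschitz for the supremum norm. Then there is $W\ge0$ with $\mathbb EW\le C$ such that, on $\Omega_n$,*
$$Y(f_\theta)\le CS(\theta)\log n+W\quad\text{for all }\theta.$$

*Proof.* Delete the idle blocks of $\theta$ and round the others to the centers of the grid. The resulting function $\tilde f$ lies in a fixed set $\mathcal G_S$ of size at most $M^{kS}$, where $S=S(\theta)$. Also $\|\tilde f-f_\theta\|_\infty\le2FL\alpha+CLBD/M\le Cn^{-2}$. The variable
$$W'=\sum_{S\ge0}(2M^k)^{-S}\sum_{f\in\mathcal G_S}e^{Y(f)}$$
has mean at most 2, and $Y(\tilde f)\le S\log(2M^k)+W'$. Take $W=W'+C$. ∎

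The next lemma is a form of the adaptive approximation of Birman and Solomjak (1967).

**Lemma 3.** *Let $f$ be as in Theorem 3(b), and let $n^{-1/2}\le\eta\le F$. There are $N\le C\eta^{-2d/(2s+d)}$ and $f^*\in\mathcal P_N(I)$ with $\int_{[0,1]^d}(f^*-f)^2\le N\eta^2$.*

*Proof.* By embedding we may take $p\le2$ and $q=\infty$. Put $s'=s-d(1/p-1/2)>0$. Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$, and let $E(Q)$ be the $L^2(Q)$ distance from $f$ to the polynomials of degree less than $r$.

We use the Whitney estimate (see DeVore and Popov, 1988). There are piecewise polynomials $f_j$ on $\mathcal D_j$, of degree at most $\lfloor s\rfloor$, such that $\|f-f_j\|_{L^p}$ is at most a constant times the modulus of smoothness at $2^{-j}$. Thus $\|f-f_j\|_{L^p}\le C2^{-js}$. Equivalence of norms on polynomials gives
$$\sum_{Q\in\mathcal D_{i+1}}\|f_{i+1}-f_i\|_{L^2(Q)}^p\le C2^{id(1-p/2)}2^{-isp}=C2^{-is'p}.$$
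Since $p\le2$, the left side can only decrease when $\mathcal D_{i+1}$ is replaced by a coarser $\mathcal D_j$. In particular $f_j\to f$ in $L^2$. Summing over $i\ge j$, with the triangle inequality for the power $\min(p,1)$, gives
$$\sum_{Q\in\mathcal D_j}E(Q)^p\le C2^{-js'p}.$$

Starting from the unit cube, split every cube with $E(Q)>\eta$. The number of splits is at most
$$\sum_j\min\{2^{jd},\,C\eta^{-p}2^{-js'p}\}\le C\eta^{-2d/(2s+d)},$$
because $d+s'p=p(s+d/2)$. On each final cube take the $L^2$ projection $P_Q$, whose squared error is at most $\eta^2$.

Expansion in Legendre polynomials gives $|P_Q|\le r^d\|f\|_\infty\le F$ on $Q$. A split cube has $F^2|Q|>\eta^2\ge1/n$, so all final sides are at least $c/n$. The coefficients of $P_Q$ are therefore at most $Cn^{r-1}\le n^r$. ∎

## Appendix B. Consistency along the chain

**Lemma 4.** *On $\Omega_n$, the law $\mu$ of the chain at any time in a stage with parameter $\beta$ satisfies $|\log(d\mu/d\Pi_\beta)|\le2C_0n\beta$. Hence $d\mu/d\Pi\le e^{4C_0n}$.*

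*Proof.* A kernel that preserves $\Pi_\beta$ preserves upper and lower bounds on $d\mu/d\Pi_\beta$, and so does averaging over stage lengths. By (4), $|\log(d\Pi_\beta/d\Pi_{\beta'})|\le2C_0n|\beta-\beta'|$. Start from $\Pi_0=\Pi$ and use induction. ∎

The next lemma converts Theorem 1, proved in Appendix C.1, into risk bounds.

**Lemma 5.** *Let $C_1\ge0$ be a constant and let $R_j\ge0$ be random variables. Suppose that on $\Omega_n$, for each $j<J$, every $(\Delta/\beta_j)$-stable $\theta$ satisfies*
$$\ell(f_\theta)\le R_j+C_1S(\theta)\log n.$$
*Then, for $\mu=\hat\mu$ and $\mu=\Pi_1$,*
$$\mathcal R(\mu)\le\frac Cn\Big(\log n+\sum_{j<J}\beta_j\,\mathbb ER_j\Big).$$

*Proof.* Define the free energy $\mathcal F_\beta(\mu)=\mathrm{KL}(\mu\|\Pi)+\beta\mu(\ell)$. It differs from $\mathrm{KL}(\mu\|\Pi_\beta)$ by a constant. So it is convex, is minimized by $\Pi_\beta$, and does not increase under kernels that preserve $\Pi_\beta$.

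Put $W_\beta=\int e^{-\beta\ell(f_\theta)}n^{S(\theta)}\,d\Pi$. We have $\mathbb Ee^{-\beta\ell(f)}\le1$ for $\beta\le1$, so (C2) gives $\mathbb EW_\beta\le(1+1/L)^L\le e$. The Donsker–Varadhan inequality and $\log W_\beta\le W_\beta$ give
$$\mu(S)\log n\le\mathcal F_\beta(\mu)+W_\beta\quad\text{for every }\mu. \tag{5}$$

Work on $\Omega_n$. Let $\Phi_j=\mathcal F_{\beta_j}(\mu_{j-1})$, with $\mu_{-1}=\Pi$. Then $\Phi_0\le C_0n\beta_0\le C\log n$ and $\mathcal F_{\beta_j}(\mu_j)\le\Phi_j$. Theorem 1, (4) and (5) give
$$\mu_j(\ell)\le R_j+C_1(\Phi_j+W_{\beta_j})+1.$$
Since $\beta_{j+1}-\beta_j=\beta_j$,
$$\Phi_{j+1}=\mathcal F_{\beta_j}(\mu_j)+\beta_j\mu_j(\ell)\le(1+C_1\beta_j)\Phi_j+\beta_j(R_j+C_1W_{\beta_j}+1).$$
As $\sum_{j<J}\beta_j<1$, it follows that
$$\Phi_J\le\bar\Phi:=e^{C_1}\Big(C\log n+\sum_{j<J}\beta_j(R_j+C_1W_{\beta_j}+1)\Big).$$
Both choices of $\mu$ satisfy $\mathcal F_1(\mu)\le\Phi_J$. Hence $\mu(\ell)\le\bar\Phi$ and, by (5), $\mu(S)\log n\le\bar\Phi+W_1$.

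For $|f|\le F$,
$$\mathbb Ee^{-\ell(f)/2}=\big(\mathbb Ee^{-(f-f_0)^2(X)/(8\sigma^2)}\big)^n\le e^{-cn\|f-f_0\|^2}.$$
Lemma 2, applied to $Y(f)=cn\|f-f_0\|^2-\ell(f)/2$, gives
$$cn\|f_\theta-f_0\|^2\le\ell(f_\theta)/2+CS(\theta)\log n+W.$$
Integrate with respect to $\mu$ and take expectations. The complement of $\Omega_n$ contributes at most $8F^2/n$ to the risk. ∎

## Appendix C. Proofs of theorems

### C.1 Proof of Theorem 1

Fix data in $\Omega_n$ and a stage $j$. Write $\beta=\beta_j$, $K=K_\beta$, $U=U_\beta$, $\mu=\mu_j$ and $\rho=d\mu/d\Pi_\beta$.

**Step 1: local stationarity.** We have $\mu=t_n^{-1}\sum_{i=1}^{t_n}\mu_{j-1}K^i$. By reversibility $\mu K$ has density $K\rho$, so telescoping gives $\int|\rho-K\rho|\,d\Pi_\beta\le2/t_n$. Define
$$\mathcal I(\theta)=\int\big(\sqrt{\rho(\theta)}-\sqrt{\rho(\theta')}\big)^2K(\theta,d\theta').$$
The inequality $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\log x-\log y)$, reversibility and Lemma 4 give
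$$\int\mathcal I\,d\Pi_\beta\le\frac12\int(\rho-K\rho)\log\rho\,d\Pi_\beta\le\frac{2C_0n}{t_n}. \tag{6}$$
For $\theta,\theta'$ as in (C3), the measure $K(\theta,\cdot)\wedge K(\theta',\cdot)$ has mass at least $n^{-A'}$. The triangle inequality in $L^2$ of this measure gives
$$\big|\sqrt{\rho(\theta)}-\sqrt{\rho(\theta')}\big|\le n^{A'/2}\big(\sqrt{\mathcal I(\theta)}+\sqrt{\mathcal I(\theta')}\big). \tag{7}$$

**Step 2: an escape path.** Call a cell *bad* if it contains a point that has an idle block and is not $(\Delta/\beta)$-stable. Fix such a point, let $i$ be the position of an idle block, and let $\vartheta^*$ be a block that improves $\ell$ by more than $\Delta/\beta$. We build a continuous path in $\Theta$ from the center $\bar\theta$ of the cell.

1. Move the coordinate $a$ of block $i$ to zero. This changes the function by at most $2F(\alpha+1/M)$, and so changes $\ell$ by at most 1. Call the new function $f'$. The Lipschitz bounds give $\beta[\ell(f')-\ell(H_{\vartheta^*}f')]>\Delta-4$.

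2. Suppose $i<L$, and let $\vartheta$ be block $i+1$. It is a grid center, so its first coordinate lies in $(-1,1)$. Keeping $a=0$, move the other coordinates of block $i$ to those of $\vartheta$. Then let blocks $i$ and $i+1$ follow $(\vartheta_t',\vartheta_t'')$ from Lemma 1, as $t$ goes from 0 to 1. The function remains $f'$. At the end, block $i$ equals $\vartheta$ and block $i+1$ has $a=0$. Repeat until the block with $a=0$ is in position $L$.

3. Move the other coordinates of block $L$ to those of $\vartheta^*$. Then move $a$ linearly from zero to its value in $\vartheta^*$. The function runs along the segment from $f'$ to $H_{\vartheta^*}f'$. By convexity, $\ell$ never exceeds $\ell(f')$ on this segment.

Every point of the path shares an ordered subsequence of $L-2$ blocks with $\bar\theta$. By (C2), the prior part of $U$ therefore differs from its value at $\bar\theta$ by at most $4kA\log n$.

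Call two cells *related* if their centers share an ordered subsequence of $L-2$ blocks. Each cell is related to at most $\Gamma=L^4M^{2k}$ cells. Every cell that meets the path is related to the initial cell, since the shared blocks are grid centers.

The cells containing any given point are connected through common faces. So among the cells meeting the path there is a chain of distinct cells $Q_0,\dots,Q_l$, with consecutive cells sharing a face. It leads from the bad cell $Q_0$ to a cell containing the endpoint, and $l+1\le\Gamma$.

Let $\pi$ be the Lebesgue density of $\Pi_\beta$. Put $\pi^*=\sup_{Q_0}\pi$ and $\Xi=e^7n^{4kA}$. Since $U$ varies by at most 1 on a cell,
$$\pi\ge\pi^*/\Xi\ \text{ on every }Q_i,\qquad\pi\ge\pi^*e^{\Delta}/\Xi\ \text{ on }Q_l. \tag{8}$$

**Step 3: summing over paths.** Let $\|\cdot\|_i$ be the norm of $L^2(Q_i,d\theta)$. Consecutive cells are translates by $2/M\le n^{-A'}$ in one coordinate. So (7) gives
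$$\|\sqrt\rho\|_0\le\|\sqrt\rho\|_l+2n^{A'/2}\sum_{i=0}^l\|\sqrt{\mathcal I}\|_i.$$
Square this, multiply by $\pi^*$ and use (8):
$$\mu(Q_0)\le2\Xi e^{-\Delta}\mu(Q_l)+8n^{A'}\Gamma\Xi\sum_{i=0}^l\int_{Q_i}\mathcal I\,d\Pi_\beta.$$
Each cell occurs in the chains of at most $\Gamma$ bad cells. Summing over the bad cells and using (6) gives
$$\mu(\text{bad cells})\le2\Gamma\Xi e^{-\Delta}+\frac{16C_0n^{A'+1}\Gamma^2\Xi}{t_n}.$$
Both $\Gamma$ and $\Xi$ are bounded by powers of $n$ that depend only on $k,A,A'$. For large $A_0$, the right side is therefore at most $n^{-2}/2$.

Finally, by Lemma 4 and (C2), the $\mu$-probability that no block is idle is at most $e^{4C_0n}(nL)^{-L}\le n^{-2}/2$. ∎

### C.2 Proof of Theorem 2

**(a)** Fix $f^*\in\mathcal E(V,\kappa)$ and its function $\Psi$. Work on $\Omega_n$. Let $\beta=\beta_j$ and $\tau=\sqrt{\log n/(\beta n)}\le F$. Let $\theta$ be $(\Delta/\beta)$-stable, and write $u_i=f_\theta(X_i)$.

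If a unit $\chi$ has scale $\delta\ge\tau$, then $u+\tau\chi(u,x)$ is a block, with $a=\pm\tau/\delta$ and $b=\delta/(2F)$. Stability and $|\chi|\le1$ give
$$\tau\sum_i(y_i-u_i)\chi(u_i,X_i)-\frac{n\tau^2}2\le\frac{\sigma^2\Delta}\beta=\sigma^2A_0n\tau^2. \tag{9}$$

Form $\Psi^\tau$ from $\Psi$ by raising every scale below $\tau$ to $\tau$. We claim that $|\Psi-\Psi^\tau|\le\kappa\tau$ for $|t|\le F$. For a unit $\chi^+$ of scale below $\tau$, the modified unit at $t$ lies between $\chi^+(t+\tau,x)$ and $\chi^+(t,x)$. All units are nonincreasing in $t$, so by (2) any partial sum of $\Psi$ is $\kappa$-Lipschitz on $[-F,F]$. The units $\chi^+$ vanish for $t\ge F$. Their total change therefore lies in $[-\kappa\tau,0]$. Symmetrically, that of the units $\chi^-$ lies in $[0,\kappa\tau]$. This proves the claim.

Put $\Psi_i=\Psi(u_i,X_i)$. Sum (9) over the units of $\Psi^\tau$ with their weights, and use $\sum_i|y_i-u_i|\le Cn$. This gives
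$$\sum_i(y_i-u_i)\Psi_i\le Cn\tau.$$
Let $e_i=f^*(X_i)-u_i$ and $d_i=f_0(X_i)-f^*(X_i)$, so that $y_i-u_i=e_i+d_i+\xi_i$. By (2), $e_i\Psi_i\ge e_i^2$ and $|\Psi_i|\le\kappa|e_i|$. Therefore
$$\sum_ie_i^2\le Cn\tau+\frac14\sum_ie_i^2+\kappa^2\sum_id_i^2-\sum_i\xi_i\Psi_i. \tag{10}$$

With $\lambda=1/(2\sigma^2\kappa^2)$, apply Lemma 2 to
$$Y(f)=-\lambda\sum_i\xi_i\Psi(f(X_i),X_i)-\frac{\lambda^2\sigma^2}2\sum_i\Psi(f(X_i),X_i)^2,$$
for which $\mathbb Ee^{Y(f)}=1$. It gives
$$-\sum_i\xi_i\Psi_i\le\frac14\sum_ie_i^2+C\big(S(\theta)\log n+W\big).$$
Together with (10), this yields $\sum_ie_i^2\le C\big(n\tau+\sum_id_i^2+S(\theta)\log n+W\big)$.

Apply Lemma 2 again, to $Y(f)=\ell(f)-\sigma^{-2}\sum_i(f-f_0)^2(X_i)$, which also has $\mathbb Ee^{Y(f)}=1$. It gives
$$\ell(f_\theta)\le\sigma^{-2}\sum_i(e_i+d_i)^2+CS(\theta)\log n+W'.$$
So Lemma 5 applies with $R_j=C\big(\sqrt{n\log n/\beta_j}+\sum_id_i^2+W+W'\big)$. Since $\sum_j\sqrt{\beta_j}\le C$, part (a) follows.

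**(b)** First let $h=\sum_i\gamma_i\varphi_i$ be a convex combination of branches, and let $G$ be piecewise linear. Then $|G(h)|\le F$, and
$$\Psi(t,x)=h(x)-G^{-1}(t)=\sum_i\gamma_i(\varphi_i(x)-t)-(G^{-1}(t)-t)$$
satisfies (2) for $f^*=G(h)$. We check that it is a sum of units.

We have $\varphi-t=2F(\chi^++\chi^-)$ with scale $2F$, so the first sum has total weight $4F$. Next, let $[t_1,t_2]\subset[0,F]$ be a piece on which $G^{-1}$ has slope $\lambda\in[1,\kappa]$. It contributes $(\lambda-1)(t_2-t_1)\chi^-$ to the last term, with constant branch $t_1$ and scale $t_2-t_1$. Pieces in $[-F,0]$ contribute units $\chi^+$ in the same way. Hence $G(h)\in\mathcal E(2F(\kappa+1),\kappa)$.

Now let $f_0\in\mathcal C(\kappa)$. Interpolate each $h_i$ linearly on the grid of mesh $1/n$, at a total uniform error of at most $F/n$. The resulting inner function is a convex combination of constants in $[-F,F]$ and of the ramps $\pm F\min\{n(x_i-l/n)_+,1\}$. All of these are branches. The link can be approximated uniformly by piecewise linear interpolation with a knot at zero. So the infimum in (a) is at most $F^2/n^2$.

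**(c)** For $|I|=\nu$, the function $f_I=(F/\nu)\sum_{i\in I}x_i$ belongs to $\mathcal C(\kappa)$, and
$$\|f_I-f_{I'}\|^2=\frac{F^2|I\triangle I'|}{4\nu^2}.$$
For $\nu\le D/8$, the sparse Varshamov–Gilbert bound provides $\exp(c\nu\log(D/\nu))$ such sets with $|I\triangle I'|\ge\nu/2$. The Kullback–Leibler divergences between the corresponding laws of the data are at most $nF^2/(4\sigma^2\nu)$. For $\nu=\lceil C\sqrt{n/\log n}\rceil$ with $C$ large, Fano's inequality gives risk at least $c/\nu$.

For the second claim, take $I=\{1,\dots,\nu\}$ and
$$G(t)=\frac{3t}4+\frac F{4\pi\nu}\Big(1-\cos\frac{\pi\nu t}F\Big),$$
so that $G(0)=0$ and $1/2\le G'\le1$. On $\{0,1\}^D$,
$$G(f_I)=\frac34f_I+\frac F{4\pi\nu}\big(1-(-1)^{x_1+\dots+x_\nu}\big).$$
The parity has norm one. It is orthogonal to constants, to $f_I$, and to every function of fewer than $\nu$ coordinates. The claim follows from the Cauchy–Schwarz inequality. ∎

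### C.3 Proof of Theorem 3

Fix $f^*\in\mathcal P_N(I)$ with $N\le n$. Discard the half-spaces that contain the whole cube. Write the others as $\{\lambda\le0\}$, where $\lambda$ is affine, its gradient has $\ell_1$ norm one, and its constant term lies in $[-1,1]$.

Let $\Omega^*$ be the event that $|\lambda(X_{i,I})|\ge n^{-4}$ for all $i$ and all these $\lambda$. The density bound gives $\mathbb P(\Omega^*)\ge1-Cn^{-2}$. On $\Omega^*$, each design point lies in exactly one polytope.

For a polytope $Q$ with constraints $\lambda_l$, consider
$$\varphi^\pm=\operatorname{clip}\Big(P_Q\mp B\sum_l(\lambda_l)_+\Big).$$
These are branches, because $P_Q=B(P_Q/B)_+-B(-P_Q/B)_+$. They equal $P_Q$ on $Q$. On $\Omega^*$ they equal $\mp F$ at all design points outside $Q$, because $Bn^{-4}\ge n^{r+1}\ge F+\sup|P_Q|$.

The blocks with $a=\pm1$, $b=1$ and these branches replace $u$ by $\max(u,P_Q)$ and $\min(u,P_Q)$, respectively, at the design points in $Q$. They change nothing at the other design points. At each point, $\max(u,P_Q)$ and $\min(u,P_Q)$ are $u$ and $P_Q$ in some order. So the two improvements in $\ell$ add up to the improvement from replacing $f_\theta$ by $P_Q$ on $Q$.

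Summing over $Q$, every $(\Delta/\beta)$-stable $\theta$ satisfies
$$\ell(f_\theta)\le\ell(f^*)+2N\Delta/\beta\quad\text{on }\Omega^*.$$
On $\Omega_n\setminus\Omega^*$ we use $\ell\le C_0n$ instead. Also
$$\mathbb E\,\ell(f^*)_+\le\frac{n\|f^*-f_0\|^2}{2\sigma^2}+\frac{\sqrt n\|f^*-f_0\|}\sigma\le\frac{n\|f^*-f_0\|^2}{\sigma^2}+\frac12.$$

We may use a different comparator $f_j^*\in\mathcal P_{N_j}(I)$ in each stage. Lemma 5, with $C_1=0$, gives
$$\mathcal R(\mu)\le C\sum_{j<J}\Big(\beta_j\|f_j^*-f_0\|^2+\frac{N_j\log n}n\Big). \tag{11}$$
Using one comparator throughout proves (a), since $J\le C\log n$.

For (b), take $f_j^*$ from Lemma 3 with $\eta^2=\log n/(\beta_jn)\in[1/n,F^2]$. The $j$th term of (11) is then at most
$$\frac{CN_j\log n}n\le C\beta_j^{d/(2s+d)}\Big(\frac{\log n}n\Big)^{2s/(2s+d)}.$$
These bounds form a geometric series. ∎

### C.4 Proof of Theorem 4

Work on $\Omega_n$ and write $U=U_\beta$. The Langevin algorithms commute with the reflections. Folding therefore gives Markov kernels on $\Theta$, preserves reversibility, and does not increase total variation distances. We use the bound
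$$\|\mathcal N(x,2hI)-\mathcal N(x',2hI)\|_{TV}\le\frac{|x-x'|}{\sqrt{4\pi h}}.$$

**(a)** If $\theta$ and $\theta'$ differ only in coordinate $i$, the Gibbs sampler updates that coordinate with probability $1/T$, and the two resulting laws then coincide. This gives (C3).

For MALA, a proposed increment $y$ has log acceptance ratio
$$U(\theta)-U(\theta+y)+\tfrac12\langle y,\nabla U(\theta)+\nabla U(\theta+y)\rangle+\tfrac h4\big(|\nabla U(\theta)|^2-|\nabla U(\theta+y)|^2\big),$$
which is at least $-2\Lambda|y|-h\Lambda^2/4$. Since $\mathbb E|y|\le h\Lambda+\sqrt{2hT}$, the rejection probability is below $1/8$. If $|\theta-\theta'|\le\sqrt h$, the proposal means differ by at most $\sqrt h+2h\Lambda$, so the proposals are within $1/2$ in total variation. The kernels are then within $3/4$, which gives (C3).

**(b)** Let $\tilde U(\theta)=\mathbb EU(\theta+\varsigma\zeta')$. Then
$$|\tilde U-U|\le\Lambda\varsigma\sqrt T,\qquad|\nabla\tilde U|\le\Lambda,$$
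and $\nabla\tilde U$ is $(\Lambda/\varsigma)$-Lipschitz. The stochastic gradient has mean $\nabla\tilde U$ and norm at most $\Lambda$.

Put $t_0=1/(100\Lambda^2)$. Let $\tilde K$ be the time-$t_0$ kernel of the Langevin diffusion with drift $-\nabla\tilde U$, which is reversible for $e^{-\tilde U}$. By Girsanov's theorem and Pinsker's inequality, $\tilde K(\theta,\cdot)$ is within $0.04$ of $\mathcal N(\theta,2t_0I)$.

Define $K$ by proposing $\theta'$ from $\tilde K$ and accepting with probability
$$\min\big\{1,\ e^{(U-\tilde U)(\theta)-(U-\tilde U)(\theta')}\big\}.$$
It is reversible for $e^{-U}$ and lies within $2\Lambda\varsigma\sqrt T$ of $\tilde K$. If $\Lambda\varsigma\sqrt T\le0.01$, then $K(\theta,\cdot)$ and $K(\theta',\cdot)$ are within $1/2$ whenever $|\theta-\theta'|\le\sqrt{t_0}$. So $K$ satisfies (C3) with $A'=3A+3$, which does not depend on $\varsigma$. Fix the corresponding $t_n=\lceil n^{A_0}\rceil$.

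We now compare $t_0/h$ SGLD updates with $\tilde K$, where $t_0/h$ is an integer. Let $\eta,\eta'$ be independent copies of the centered gradient noise. The $\chi^2$ divergence of one SGLD update from an update with the exact gradient $\nabla\tilde U$ is
$$\mathbb Ee^{h\langle\eta,\eta'\rangle/2}-1\le4h^2\Lambda^4.$$
By the chain rule, the Kullback–Leibler divergence over $t_0/h$ updates is at most $h\Lambda^2$. By Girsanov's theorem, the divergence of the exact-gradient scheme from the diffusion is at most
$$\frac{t_0}4\Big(\frac\Lambda\varsigma\Big)^2(h^2\Lambda^2+2hT)\le\frac{hT}{\varsigma^2}.$$
Hence, uniformly in the starting point, the SGLD updates are within
$$2\Lambda\varsigma\sqrt T+\Lambda\sqrt h+\sqrt{hT}/\varsigma$$
of $K$ in total variation.

Take $\varsigma=n^{-A_1}$ and $h=t_0/\lceil n^{4A_1}\rceil$. For a large constant $A_1$, the total error over at most $Jt_n$ steps is at most $1/n$. The risk therefore exceeds that of the annealed sampler with kernels $K$ by at most $C/n$. ∎

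### C.5 Proof of Theorem 5

Work on $\Omega_n$ and condition on the stage lengths. Lemma 4 and the Lipschitz bound on $\ell(f_\theta)$ do not use (C2), so they still hold.

Under $g$, a coordinate exceeds $\sigma_1\log n$ in absolute value with probability at most $1/(nL)$. With probability at least $1-1/n$, all the coordinates $a$ therefore start below this level.

Let $\mathcal A$ be the set on which at least $T/2$ coordinates exceed this level. Then $\Pi(\mathcal A)\le2^Tn^{-T/2}$, and $T\ge n$. By Lemma 4, the chain visits $\mathcal A$ within polynomially many steps with probability tending to zero.

*Steps with $\sqrt h\ge n\sigma_1$.* Given the current state, the coordinates of the folded proposal are independent, with densities at most $h^{-1/2}+1/2$. Each lies in $[-\sigma_1\log n,\sigma_1\log n]$ with probability at most $n^{-1/2}$. So the proposal lies in $\mathcal A$, except with probability $2^Tn^{-T/4}$. Since the chain avoids $\mathcal A$, with probability tending to one no step of this kind is accepted.

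*Steps with $\sqrt h<n\sigma_1$.* We have $|(\log g)'(t)|\le C\sigma_1^{-1}\log(1/\sigma_1)$. For $|t|\le\sigma_1\log(1/\sigma_1)$ this follows from $|(\log g)'(t)|\le|t|/\sigma_1^2$. For larger $|t|$, the spike and its derivative are smaller than the slab, and the logarithmic derivative is bounded.

With probability tending to one, all coordinates of all the Gaussian increments $\zeta$ are at most $n$ in absolute value. Each step then moves each coordinate by at most
$$n^2\sigma_1^2\big(\Lambda+C\sigma_1^{-1}\log(1/\sigma_1)\big)+2n^2\sigma_1,$$
which is smaller than every power of $1/n$.

After polynomially many steps, the coordinates $a_1,\dots,a_L$ of the blocks therefore satisfy
$$\|f_\theta\|_\infty\le2F\sum_{j=1}^L|a_j|\to0$$
in probability. ∎
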